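\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\ev}{\mathcal{E}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\Rk}{\mathbb{R}^k}
\newcommand{\knl}{\mathfrak{K}}
\newcommand{\Hn}{H_{\Omega_n}}
\newcommand{\Pn}{\mathbf{P}_n}
\newcommand{\RO}{\mathbf{R}_\Omega}
\newcommand{\FT}{\mathcal{F}}
\newcommand{\wsub}[1]{_{W^{#1,2}(\Omega)}}

\title{\bf A Short Proof of the Sobolev Error Estimate for\\
the RKHS Embedding Method over Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
The reproducing kernel Hilbert space (RKHS) embedding method identifies an
unknown function in an ordinary differential equation by means of an infinite
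dimensional adaptive estimator. Guo, Paruchuri and Kurdila bounded the distance
between this estimator and its finite dimensional approximation, started from
the projected initial data. They assume that the trajectory and the kernel
centers lie in a compact $k$-dimensional submanifold, on which the RKHS embeds
in a Sobolev space of order $s>k/2$. This paper gives a short proof of their
theorem under the same hypotheses. When the approximation is compared with the
projection of the ideal estimate, the coupling terms cancel and a single
integration bounds the error. Gronwall's inequality is not needed, and the
exponential factor in time becomes a polynomial. For an RKHS that embeds in a
Sobolev space of order greater than half the ambient dimension, the rate in
terms of the fill distance is also recovered, with a direct proof of the
interpolation estimate behind it.
\end{abstract}

\section{Introduction}
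\label{sec:intro}
Adaptive estimators for uncertain ordinary differential equations traditionally
expand the unknown term in finitely many fixed regressors \cite{NA}. The RKHS
embedding method \cite{Bobade} instead lets the function estimate evolve in a
reproducing kernel Hilbert space $H_X$. The resulting ideal estimator is linear,
and it converges on persistently excited sets \cite{PE}. An implementation has
to project the learning law onto the span of finitely many kernel functions,
which raises the question of how much the projection changes the estimate.

Convergence of such approximations in the norm of $H_X$, on bounded time
intervals, was studied in \cite{Bobade}. For trajectories in a compact
submanifold, Guo, Paruchuri and Kurdila \cite[Thm.~2]{GPK} bounded the error in
a Sobolev norm on the submanifold. They combined this with the interpolation
theory of \cite{NWW,FW} to obtain a rate in terms of the fill distance of the
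centers \cite[Cor.~2]{GPK}. Rates for a different learning law, driven by direct
measurements of the unknown function, appear in \cite{Decent}.

The proof in \cite{GPK} first transfers the error equations to the manifold,
using an extension operator and a lemma on weak time derivatives. It then
differentiates the Sobolev norm of the error, estimates three cross terms
separately, and closes the estimate with Gronwall's inequality. The coupling
terms survive in that calculation because the learning law is built from the
inner product of $H_X$, and not from the Sobolev inner product.

This paper stays in $H_X$ and splits the function error into two parts. The part
orthogonal to the approximation space is an explicit integral that does not
involve the approximate estimator. The other part, together with the state
error, solves the usual error equation of adaptive estimation with a scalar
disturbance, and there the coupling terms cancel. The Sobolev norm enters only
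through the triangle inequality and two embedding constants. The whole argument
consists of Lemma~\ref{lm:energy} and the proof of Theorem~\ref{th:main}. It
gives \cite[Thm.~2]{GPK} under the same hypotheses, with a polynomial in place
of the exponential in time. Section~\ref{sec:rates} then derives the rate, under
the ambient Sobolev embedding assumed in \cite[Cor.~2]{GPK}. That bound carries
a multiplicative constant which is not displayed in \cite{GPK} and which, as
explained there, cannot be omitted.

The ingredients have well-known origins. Comparing a Galerkin solution with a
projection of the exact solution is the device of Wheeler
\cite{Wheeler,Thomee}. The Lyapunov function is the classical one \cite{NA},
used for the ideal estimator in \cite{Bobade,PE}. Approximation residuals have
long been treated as disturbances in adaptive control \cite{SS}. The closest
instance known to us is \cite[Sec.~IV]{PGK}, where the unknown function is
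projected and ultimate bounds are obtained with a dead zone and persistent
excitation. Here the time-varying ideal estimate is projected, and neither of
those is required. The interpolation inequalities in Section~\ref{sec:rates} are
of a known type \cite{MP,NWW,FW}. Their proof below adapts the oscillation
argument of irregular sampling theory \cite{FG}, and is included so that the
rate does not rest on a quoted approximation theorem.

\subsection{Notations}
The state space is $X=\Rd$, with Euclidean norm $\|\cdot\|$. We write
$\knl_y=\knl(y,\cdot)$ for a kernel function, $\ev_yg=g(y)$ for evaluation, and
$\RO g=g|_\Omega$ for restriction. The symbol $\hookrightarrow$ denotes a
continuous embedding. Constants implied by $\lesssim$ never depend on the
centers or on time. Time arguments are dropped where no confusion can arise.

\section{Problem Setup}
\label{sec:setup}

\subsection{Reproducing Kernel Hilbert Spaces}
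Let $H_X$ be a real RKHS of continuous functions on $X$ with kernel $\knl$, so
that $g(y)=(g,\knl_y)_{H_X}$. Assume that
$\|\knl_y\|_{H_X}=\sqrt{\knl(y,y)}\le\bar k$ for all $y$. Fix a set
$\Omega\subseteq X$ and a nonempty finite set of centers
$\Omega_n\subseteq\Omega$. Let $\Pn$ be the orthogonal projection onto
$\Hn=\mathrm{span}\{\knl_\xi:\xi\in\Omega_n\}$. By the reproducing property,
$\Pn g$ is the unique element of $\Hn$ that agrees with $g$ on $\Omega_n$.

The space $\RO H_X$ is the RKHS of the restricted kernel, and its norm is
$\|v\|_{\RO H_X}=\min\{\|g\|_{H_X}:\RO g=v\}$ \cite{Aron}. The orthogonal
projection $\Pi_n$ of this space onto $\RO\Hn$ is again interpolation at
$\Omega_n$, so
\begin{equation}
\label{eq:interp}
\Pi_n\RO=\RO\Pn .
\end{equation}
This identity serves only to express the result in the notation of \cite{GPK}.

\subsection{The Estimator and Its Approximation}
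The plant is $\dot x=Ax+Bf(x)$, where $A\in\mathbb{R}^{d\times d}$ is Hurwitz,
$B\in\Rd$, and $f\in H_X$ is unknown. Let $P,Q$ be symmetric positive definite
matrices with $A^TP+PA=-Q$, and let $\gamma>0$. Since
$(B\ev_y)^*Pe=(B^TPe)\knl_y$, the ideal estimator of \cite{GPK} reads
\begin{equation}
\label{eq:ideal}
\begin{aligned}
\dot{\hat x}&=A\hat x+B\ev_{x}\hat f,\\
\dot{\hat f}&=\gamma\big(B^TP(x-\hat x)\big)\knl_{x},
\end{aligned}
\end{equation}
with $\hat f(0)=\hat f_0\in H_X$. Its approximation in $\Rd\times\Hn$ is
\begin{equation}
\label{eq:approx}
\begin{aligned}
\dot{\hat x}_n&=A\hat x_n+B\ev_{x}\hat f_n,\\
\dot{\hat f}_n&=\gamma\big(B^TP(x-\hat x_n)\big)\Pn\knl_{x}.
\end{aligned}
\end{equation}
As in the proof of \cite[Thm.~2]{GPK}, the initial conditions are
$\hat x_n(0)=\hat x(0)$ and $\hat f_n(0)=\Pn\hat f_0$. The ideal errors and the
approximation errors are
\begin{align*}
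\tilde x&=x-\hat x, & \tilde f&=f-\hat f,\\
\bar x_n&=\hat x-\hat x_n, & \bar f_n&=\hat f-\hat f_n .
\end{align*}

\subsection{Sobolev Spaces}
\label{sec:sobolev}
From now on, $\Omega$ is a compact, connected, smoothly embedded submanifold of
$X$ of dimension $k\ge1$, without boundary as in \cite{FW}. We keep the
hypotheses of \cite[Thm.~2]{GPK}: $x(t)\in\Omega$ for all $t\ge0$, and
$\RO H_X\hookrightarrow W^{s,2}(\Omega)$ for some $s>k/2$.

By the Sobolev embedding theorem \cite{Adams}, $W^{s,2}(\Rk)$ and
$W^{s,2}(\Omega)$ embed in spaces of bounded H\"older continuous functions.
Hence the seminorm $[g]=\|\RO g\|\wsub{s}$ on $H_X$ satisfies
\begin{equation}
\label{eq:seminorm}
\sup_{y\in\Omega}|g(y)|\le c_1[g],\qquad [g]\le c_2\|g\|_{H_X}
\end{equation}
for some constants $c_1,c_2$. The H\"older embedding also makes
$y\mapsto\knl_y$ continuous from $\Omega$ to $H_X$, because
$\|\knl_y-\knl_z\|_{H_X}$ is the supremum of $|g(y)-g(z)|$ over the unit ball.
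Thus \eqref{eq:ideal} and \eqref{eq:approx} are linear equations with bounded
continuous coefficients, and they have unique $C^1$ solutions on $[0,\infty)$.

\section{Main Results}
\label{sec:main}

\subsection{Evolution under a Scalar Disturbance}
Equip $\Rd\times H_X$ with the energy norm
\[
\|(e,g)\|_E^2=e^TPe+\gamma^{-1}\|g\|_{H_X}^2,
\]
and put $\beta=(B^TPB)^{1/2}$, so that $|B^TPe|\le\beta\|(e,g)\|_E$.

\begin{lemma}
\label{lm:energy}
Let $\mathbf{P}$ be the orthogonal projection onto a closed subspace $S$ of
$H_X$, and let $w$ be a continuous scalar function. If a $C^1$ curve $(e,g)$ in
$\Rd\times S$ solves
\begin{equation}
\label{eq:disturbed}
\dot e=Ae+B(\ev_xg+w),\qquad \dot g=-\gamma(B^TPe)\mathbf{P}\knl_x,
\end{equation}
then
\[
\|(e,g)(t)\|_E\le\|(e,g)(0)\|_E+\beta\int_0^t|w(\zeta)|\,d\zeta .
\]
\end{lemma}
\begin{proof}
Let $V=\|(e,g)\|_E^2$. Since $g\in S$, we have
$(g,\mathbf{P}\knl_x)_{H_X}=\ev_xg$. The two terms in $\dot V$ that contain
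$\ev_xg$ therefore cancel, leaving
\[
\dot V=-e^TQe+2(B^TPe)w\le2\beta|w|\sqrt V .
\]
So $\frac{d}{dt}\sqrt{V+\epsilon}\le\beta|w|$ for every $\epsilon>0$. Integrate
and let $\epsilon\to0$.
\end{proof}

The pair $(\tilde x,\tilde f)$ solves \eqref{eq:disturbed} with $S=H_X$ and
$w=0$, so it is bounded on $[0,\infty)$. Fix $a>0$ such that the scalar
$\sigma=\gamma B^TP\tilde x$ satisfies $\sigma(t)^2\le a$ for all $t\ge0$. This
constant does not involve the centers.

\subsection{The Error Estimate in Sobolev Norms}
\begin{thm}
\label{th:main}
In the setting of Section~\ref{sec:setup}, let $[\,\cdot\,]$ be any seminorm on
$H_X$ that satisfies \eqref{eq:seminorm}, and define
\[
D(t)=[(I-\Pn)\hat f_0]^2+a\int_0^t[(I-\Pn)\knl_{x(\zeta)}]^2\,d\zeta .
\]
There is a constant $c\ge0$, independent of $\Omega_n$, such that for all
$t\ge0$
\begin{equation}
\label{eq:main}
\|\bar x_n(t)\|^2+[\bar f_n(t)]^2\le(1+ct)^2(1+t)D(t).
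\end{equation}
In particular, with $b=2c+1$,
\begin{equation}
\label{eq:source}
\begin{aligned}
&\|\bar x_n(t)\|^2+\|\RO\bar f_n(t)\|\wsub{s}^2\\
&\quad\le e^{bt}\Big(\|(I-\Pi_n)\RO\hat f_0\|\wsub{s}^2\\
&\qquad+a\int_0^t\|(I-\Pi_n)\RO\knl_{x(\zeta)}\|\wsub{s}^2\,d\zeta\Big).
\end{aligned}
\end{equation}
\end{thm}
\begin{proof}
Write $\bar f_n=r+g$, where
\[
r=(I-\Pn)\hat f,\qquad g=\Pn\hat f-\hat f_n\in\Hn .
\]
Apply $\Pn$ to the learning law in \eqref{eq:ideal} and subtract
\eqref{eq:approx}. This shows that $(\bar x_n,g)$ solves \eqref{eq:disturbed}
with $S=\Hn$, $w=\ev_xr$ and zero initial data. Here $|w|\le c_1[r]$, because
$x(t)\in\Omega$. Put $c_3^2=\max\{\|P^{-1}\|,\gamma c_2^2\}$ and
$c=c_1c_3\beta$. The triangle inequality and Lemma~\ref{lm:energy} give
\begin{equation}
\label{eq:quasi}
\begin{aligned}
\big(\|\bar x_n\|^2+[\bar f_n]^2\big)^{1/2}
&\le[r(t)]+c_3\|(\bar x_n,g)(t)\|_E\\
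&\le(1+ct)\max_{0\le\zeta\le t}[r(\zeta)].
\end{aligned}
\end{equation}
Applying $I-\Pn$ to the same learning law and integrating yields
\[
r(t)=(I-\Pn)\hat f_0+\int_0^t\sigma(\zeta)(I-\Pn)\knl_{x(\zeta)}\,d\zeta .
\]
The triangle inequality and the Cauchy--Schwarz inequality
$(p+\int_0^tq)^2\le(1+t)(p^2+\int_0^tq^2)$ now show that
$[r(t)]^2\le(1+t)D(t)$. The right side is nondecreasing in $t$, so
\eqref{eq:quasi} gives \eqref{eq:main}. For \eqref{eq:source}, choose the
Sobolev seminorm, and use \eqref{eq:interp} and $(1+ct)^2(1+t)\le e^{bt}$.
\end{proof}

Inequality \eqref{eq:source} is the conclusion of \cite[Thm.~2]{GPK}, with
constants that need no restriction to an interval $[0,T]$. The condition that
$\hat f_0$ lie in the closed span of $\{\knl_y:y\in\Omega\}$, which is used in
the proof there, is not needed.

\subsection{Rates in Terms of the Fill Distance}
\label{sec:rates}
To turn Theorem~\ref{th:main} into a rate, it remains to estimate functions that
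vanish at the centers.

\begin{defn}
The fill distance of $\Omega_n$ in $\Omega$ is
$h=\max_{y\in\Omega}\min_{\xi\in\Omega_n}d_\Omega(y,\xi)$, where $d_\Omega$ is
the geodesic distance.
\end{defn}

Let $\FT$ be the unitary Fourier transform on $\Rk$, and put
$\langle\omega\rangle=(1+\|\omega\|^2)^{1/2}$. We norm $W^{\mu,2}(\Rk)$ by
$\|v\|_\mu=\|\langle\cdot\rangle^\mu\FT v\|_{L^2}$. Fix finitely many charts
$\varphi_j$ of $\Omega$ and a smooth partition of unity $\chi_j$, compactly
supported in their domains. For a function $u$ on $\Omega$, let $u_j$ be
$(\chi_ju)\circ\varphi_j^{-1}$, extended by zero to $\Rk$. Then
$\sum_j\|u_j\|_\mu$ is an equivalent norm on $W^{\mu,2}(\Omega)$
\cite[Sec.~2.2]{FW}.

\begin{thm}
\label{th:zeros}
Let $s>k/2$ and $0\le\mu\le s$. If $u\in W^{s,2}(\Omega)$ vanishes on
$\Omega_n$, then
\begin{align*}
\|u\|\wsub{\mu}&\lesssim h^{s-\mu}\|u\|\wsub{s},\\
\|u\|_{C(\Omega)}&\lesssim h^{s-k/2}\|u\|\wsub{s},
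\end{align*}
with constants independent of $u$.
\end{thm}
\begin{proof}
First suppose that $v\in W^{s,2}(\Rk)$ has a zero in every closed ball of radius
$\delta$. Fix $\psi\in C_c^\infty(\Rk)$ equal to $1$ on the unit ball, and set
\[
G_y(z)=\psi(z)\big(v(y+\delta z)-v(y)\big).
\]
For each $y$, the function $G_y$ takes the value $-v(y)$. Hence
$|v(y)|\le C_0\|G_y\|_s$, where $C_0$ is the Sobolev embedding constant. With
$\Psi=\FT\psi$, the Fourier transform of $G_y(z)$ in both variables is
$\FT v(\omega)\big(\Psi(\eta-\delta\omega)-\Psi(\eta)\big)$. Squaring,
integrating in $y$, and applying Plancherel's theorem therefore gives
\begin{gather*}
\|v\|_0^2\le\int m(\delta\omega)|\FT v(\omega)|^2\,d\omega,\\
m(\theta)=C_0^2\int\langle\eta\rangle^{2s}
|\Psi(\eta-\theta)-\Psi(\eta)|^2\,d\eta .
\end{gather*}
Since $\Psi$ is a Schwartz function, $m(\theta)\to0$ as $\theta\to0$. Since
$\langle\eta+\theta\rangle\le\sqrt2\langle\eta\rangle\langle\theta\rangle$, we
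also have $m(\theta)\lesssim\langle\theta\rangle^{2s}$. Together these imply
$m(\theta)\le\frac12+C_1\|\theta\|^{2s}$ for some $C_1=C_1(k,s)$. Absorbing
$\frac12\|v\|_0^2$ on the left, we obtain $\|v\|_0\lesssim\delta^s\|v\|_s$. By
H\"older's inequality, and by the Sobolev embedding applied to
$v(\delta\,\cdot)$,
\begin{align*}
\|v\|_\mu&\le\|v\|_0^{1-\mu/s}\|v\|_s^{\mu/s}\lesssim\delta^{s-\mu}\|v\|_s,\\
\|v\|_{L^\infty}&\lesssim\delta^{-k/2}\big(\|v\|_0+\delta^s\|v\|_s\big)
\lesssim\delta^{s-k/2}\|v\|_s .
\end{align*}

These bounds apply to each $u_j$ with $\delta=Lh$, where $L$ bounds the
differential of $\varphi_j$ on $\mathrm{supp}\,\chi_j$ for all $j$. Indeed, if
$u_j(y)\ne0$, follow a shortest path in $\Omega$ from $\varphi_j^{-1}(y)$ to a
nearest center, and stop at the first zero of $\chi_ju$. This arc has length at
most $h$ and lies in $\mathrm{supp}\,\chi_j$, so $u_j$ has a zero within $Lh$ of
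$y$. Summing over $j$ completes the proof.
\end{proof}

We also use the trace theorem: for $\tau>d/2$, restriction is bounded from
$W^{\tau,2}(X)$ to $W^{\tau-(d-k)/2,2}(\Omega)$ \cite[Prop.~2]{FW}.

\begin{cor}
\label{cor:rate}
In the setting of Section~\ref{sec:setup}, suppose that
$H_X\hookrightarrow W^{\tau,2}(X)$ with $\tau>d/2$. Let $s=\tau-(d-k)/2$ and
$k/2\le\mu\le s$. There are constants $C,c$, independent of $\Omega_n$, such
that for all $t\ge0$
\begin{align*}
&\|\bar x_n(t)\|^2+\|\RO\bar f_n(t)\|\wsub{\mu}^2\\
&\le C(1+ct)^2(1+t)\big(\|\RO\hat f_0\|_{\RO H_X}^2+a\bar k^2t\big)
h^{2(s-\mu)} .
\end{align*}
The same bound holds with $C(\Omega)$ in place of $W^{\mu,2}(\Omega)$.
\end{cor}
\begin{proof}
By the trace theorem, $\|\RO g\|\wsub{s}\lesssim\|g\|_{H_X}$, and $s>k/2$.
Therefore
\[
[g]=\max\big\{\|\RO g\|\wsub{\mu},\ \|\RO g\|_{C(\Omega)}\big\}
\]
satisfies \eqref{eq:seminorm}. The function $(I-\Pn)g$ vanishes on $\Omega_n$,
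and its norm in $H_X$ is at most $\|g\|_{H_X}$. Since $\mu\ge k/2$ and
$h\le\mathrm{diam}\,\Omega$, Theorem~\ref{th:zeros} gives
\begin{equation}
\label{eq:resid}
[(I-\Pn)g]\lesssim h^{s-\mu}\|g\|_{H_X}.
\end{equation}
The left side depends only on $\RO g$, so $\|g\|_{H_X}$ may be replaced by
$\|\RO g\|_{\RO H_X}$. Apply this to $\hat f_0$ and to $\knl_{x(\zeta)}$, and
substitute in \eqref{eq:main}.
\end{proof}

The range of $\mu$ contains the range $[k/2,\lceil s\rceil-1]$ of
\cite[Cor.~2]{GPK}. This includes the endpoint $\mu=k/2$, where
$W^{\mu,2}(\Omega)$ does not embed in $C(\Omega)$. The polynomial factor is
again at most $e^{(2c+1)t}$. The statement in \cite{GPK} omits the constant $C$
inherited from the interpolation estimate, but such a constant is necessary. At
$t=0$, replacing $\knl$ by $\lambda\knl$ leaves the error unchanged and divides
$\|\RO\hat f_0\|_{\RO H_X}^2$ by $\lambda$.

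The dependence on time can be simplified further. Since $\hat f=f-\tilde f$ is
bounded in $H_X$, inserting \eqref{eq:resid} directly into \eqref{eq:quasi}
gives, under the hypotheses of Corollary~\ref{cor:rate} and with the seminorm in
its proof,
\begin{equation}
\label{eq:linear}
\|\bar x_n(t)\|+[\bar f_n(t)]\lesssim(1+t)h^{s-\mu}.
\end{equation}
The constant here depends on $f$ and on the initial data.

\section{Example}
\label{sec:example}
We evaluate the bound analytically for the system simulated in \cite{GPK},
\[
\dot x_1=x_2+x_1^2,\qquad \dot x_2=-x_1 .
\]
The trajectory lies on the smooth closed curve $\Omega$ given by
$(x_2+x_1^2-\frac12)e^{2x_2}=-0.1$, so $d=2$ and $k=1$. Take $B=(1,0)^T$, and
let $f$ be a smooth compactly supported function equal to $x_1^2$ near $\Omega$.
The linear part $A_0$ is not Hurwitz. As in \cite{GPK}, choose a Hurwitz matrix
$A$ and add the known input $(A_0-A)x(t)$ to both state estimators. This input
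cancels from all the error equations used above.

The Mat\'ern kernel of order $\nu>0$ on $\mathbb{R}^2$ has Fourier transform
comparable to $\langle\omega\rangle^{-2(\nu+1)}$. Its RKHS is therefore
$W^{\nu+1,2}(\mathbb{R}^2)$ with an equivalent norm \cite[Sec.~2.4]{FW}, and
$s=\nu+\frac12$. For $n$ centers equally spaced in arc length, $h$ is a constant
multiple of $1/n$. Taking $\mu=\frac12$ in \eqref{eq:linear} gives
\[
\|\RO(\hat f(t)-\hat f_n(t))\|_{C(\Omega)}\lesssim(1+t)n^{-\nu}.
\]
For $\nu=3/2$ and $\nu=5/2$, the guaranteed orders are thus $3/2$ and $5/2$,
compared with the reference slopes $1$ and $2$ in \cite{GPK}. This estimate
concerns the approximation error only. Convergence of $\hat f(t)$ to $f$ is a
separate question of persistent excitation \cite{PE}.

\section{Conclusions}
For trajectories and centers in a compact submanifold, the Sobolev error
estimate of \cite{GPK} follows from one orthogonal splitting and one energy
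identity. The proof uses only that the error is measured in a seminorm that
controls point values on the manifold and is controlled by the RKHS norm. It
also shows that the exponential growth in the original bound comes from the
method of estimation: under the same hypotheses, a polynomial factor suffices.

\begin{thebibliography}{99}

\bibitem{GPK}
J.~Guo, S.~T. Paruchuri, and A.~J. Kurdila, ``Approximations of the reproducing
kernel Hilbert space (RKHS) embedding method over manifolds,''
arXiv:2007.06163, 2020.

\bibitem{NA}
K.~S. Narendra and A.~M. Annaswamy, \emph{Stable Adaptive Systems}. Prentice
Hall, 1989.

\bibitem{Bobade}
P.~Bobade, S.~Majumdar, S.~Pereira, A.~J. Kurdila, and J.~B. Ferris, ``Adaptive
estimation for nonlinear systems using reproducing kernel Hilbert spaces,''
arXiv:1707.01567, 2017.

\bibitem{PE}
J.~Guo, S.~T. Paruchuri, and A.~J. Kurdila, ``Partial persistence of excitation
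in RKHS embedded adaptive estimation,'' arXiv:2002.07963, 2020.

\bibitem{NWW}
F.~J. Narcowich, J.~D. Ward, and H.~Wendland, ``Sobolev bounds on functions with
scattered zeros, with applications to radial basis function surface fitting,''
\emph{Math. Comp.}, vol.~74, pp.~743--763, 2005.

\bibitem{FW}
E.~Fuselier and G.~B. Wright, ``Scattered data interpolation on embedded
submanifolds with restricted positive definite kernels: Sobolev error
estimates,'' \emph{SIAM J. Numer. Anal.}, vol.~50, pp.~1753--1776, 2012;
arXiv:1007.2825.

\bibitem{Decent}
J.~Guo, M.~E. Kepler, S.~T. Paruchuri, H.~Wang, A.~J. Kurdila, and D.~J.
Stilwell, ``Strictly decentralized adaptive estimation of external fields using
reproducing kernels,'' arXiv:2103.12721, 2021.

\bibitem{Wheeler}
M.~F. Wheeler, ``A priori $L_2$ error estimates for Galerkin approximations to
parabolic partial differential equations,'' \emph{SIAM J. Numer. Anal.},
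vol.~10, pp.~723--759, 1973.

\bibitem{Thomee}
V.~Thom\'ee, \emph{Galerkin Finite Element Methods for Parabolic Problems},
2nd~ed. Springer, 2006.

\bibitem{SS}
R.~M. Sanner and J.-J.~E. Slotine, ``Gaussian networks for direct adaptive
control,'' \emph{IEEE Trans. Neural Networks}, vol.~3, pp.~837--863, 1992.

\bibitem{PGK}
S.~T. Paruchuri, J.~Guo, and A.~Kurdila, ``Sufficient conditions for parameter
convergence over embedded manifolds using kernel techniques,''
arXiv:2009.02866, 2020.

\bibitem{MP}
W.~R. Madych and E.~H. Potter, ``An estimate for multivariate interpolation,''
\emph{J. Approx. Theory}, vol.~43, pp.~132--139, 1985.

\bibitem{FG}
H.~G. Feichtinger and K.~Gr\"ochenig, ``Iterative reconstruction of multivariate
band-limited functions from irregular sampling values,'' \emph{SIAM J. Math.
Anal.}, vol.~23, pp.~244--261, 1992.

\bibitem{Aron}
N.~Aronszajn, ``Theory of reproducing kernels,'' \emph{Trans. Amer. Math. Soc.},
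vol.~68, pp.~337--404, 1950.

\bibitem{Adams}
R.~A. Adams and J.~J.~F. Fournier, \emph{Sobolev Spaces}, 2nd~ed. Academic
Press, 2003.

\end{thebibliography}

\end{document}
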